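# Time-invariant Markov chain Monte Carlo beyond Gaussian: A sharp $d^{1/4}$ barrier

Claude

*Autonomous unpublished manuscript*

***Abstract*— A Markov chain Monte Carlo (MCMC) algorithm repeats one update rule, so it is a time-invariant feedback system with the gradient of the potential in the loop. We determine how fast such a system can sample smooth, strongly log-concave targets in dimension $d$. Our lower bound allows nonlinear updates, unlimited memory and $o(\log^2 d)$ gradients per step. It requires only that the chain forget its past and have a moderate Lipschitz gain from its Gaussian noise. Every such chain needs $d^{1/4-o(1)}$ steps in total variation and $d^{1/6-o(1)}$ steps in Wasserstein distance, although unrestricted algorithms need only $d^{o(1)}$ gradients. Both exponents are attained by a linear recursion with one gradient per step. For linear samplers with bounded gain and fixed condition number, we also find the dependence on the accuracy $\epsilon$: the two complexities are $\widetilde\Theta(d^{1/4}\epsilon^{-1/2})$ and $\widetilde\Theta(d^{1/6}\epsilon^{-1/3})$.**

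***Index Terms*— Sampling, Fundamental limitations, Lyapunov methods, Linear systems.**

## I. Introduction

Bayesian inference, filtering and inverse problems all call for samples from a density $\nu\propto\exp(-f)$ on $\mathbb R^d$. In high dimension these are usually produced by iterating a fixed rule that combines $\nabla f$ with Gaussian noise. Langevin Monte Carlo (LMC) and its kinetic version (KLMC) are the basic examples.

Yuan, Fan, Wang, Tao and Chen [1] treated these two algorithms as linear systems when $\nu$ is Gaussian. They traced the dimension dependence to the steady-state bias, obtained the complexity $\widetilde O(\kappa\sqrt d/\epsilon)$, and asked how far the bounds for general targets could be improved. Their LMC rate is now known for general targets [2]. At fixed condition number $\kappa$, the Wasserstein complexity drops to $d^{1/4}$ with a midpoint scheme [3] and to $d^{1/6}$ with smoothed Picard iteration [4].

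These results do not say where the improvement of MCMC must stop. Unrestricted algorithms need only $d^{o(1)}$ queries [5], with a lower bound of $\exp(\Omega(\log^{1/3}d))$ [6]. The polynomial lower bounds we know concern individual schemes [3], [7] or the pathwise simulation of a given diffusion [8]. We show that time invariance and stability alone impose a polynomial barrier.

*Assumption 1:* The potential belongs to the class $\mathcal F_\kappa$ of $C^2$ functions with $\nabla f(0)=0$ and $\alpha\mathbb I\preceq\nabla^2f\preceq\beta\mathbb I$, where $\beta/\alpha=\kappa\ge2$. Units are chosen so that $\alpha+\beta=2$.

**Main Contributions:** Theorem 1 gives the barriers $d^{1/4}$ and $d^{1/6}$ for nonlinear time-invariant samplers, with no underlying diffusion, step size or consistency condition. It rests on Theorem 2, a necessary condition on the positions of the queries of any gradient algorithm. Theorem 3 gives the dependence on $\epsilon$ for linear samplers. Theorem 4 matches all these bounds up to logarithms with a filtered KLMC algorithm. We do not determine the optimal dependence on $\kappa$.

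**Notation:** We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_O$ for the operator norm, and $\|X\|=(\mathbb E|X|^2)^{1/2}$. Inside $\mathrm{TV}$ and $W_2$, a random vector stands for its law. The constants $c,C>0$ are universal and may change between lines. Standard inequalities for log-concave measures can be found in [9].

## II. Sampling via time-invariant systems

In this section $d$ exceeds a universal constant, and $\Lambda=e^{C_0\sqrt m}\log^2d$ with $C_0$ a large universal constant.

### A. The barrier

A *time-invariant sampler with $m\ge1$ stages* has a state $s_k$ in an arbitrary measurable space, with $s_0$ fixed. In step $k\ge0$ it draws a standard Gaussian vector $w_k$ of any finite dimension. It evaluates $\nabla f$ at $y_k^1,\dots,y_k^m$ in turn, then forms an output $o_k\in\mathbb R^d$ and the state $s_{k+1}$. Each of these is a measurable function of $s_k$, $w_k$ and the gradients already obtained in that step. The functions may depend on $d$, but not on $k$ or $f$.

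Put $z_k=(y_k^1,\dots,y_k^m,o_k)$. For $k\ge\tau\ge1$, let $\bar z_k$ be the value obtained with the same noise when the state is reset to $s_0$ at time $k-\tau$.

*Assumption 2:* For every $f\in\mathcal F_2$:

1. (Noise gain) Each $y_k^i$ is a $d^{1/4}$-Lipschitz function of $(w_0,\dots,w_k)$.
2. (Settling time $\tau$) $\mathbb E|z_k-\bar z_k|\le1/d$ for all $k\ge\tau$.

Section II-D derives both conditions from a Lyapunov inequality. Some restriction is necessary, because a state containing a step counter can execute any algorithm, including that of [5].

**Theorem 1 (Barrier for time-invariant samplers)** *Under Assumption 2, if $\Lambda\tau\le d^{1/4}$, then there is $f\in\mathcal F_2$ such that for every $k\ge\tau$,*
$$\mathrm{TV}(o_k,\nu)\ge\frac34,\qquad W_2(o_k,\nu)\ge\frac{\sqrt d}{5(\Lambda\tau)^3}.$$

We first show that an accurate algorithm must crowd its queries around its output. We then show that time invariance prevents this.

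### B. Where an accurate algorithm must query

Define
$$u(x)=\frac{(x,\sqrt d)}{\sqrt{|x|^2+d}},\qquad \mathsf d(x,y)=\sqrt{1-\langle u(x),u(y)\rangle^2}.$$
As the sine of the angle between two lines, $\mathsf d$ is a metric. It satisfies $\mathsf d(x,y)\le\min\{1,|x-y|/\sqrt d\}$. On the ball of radius $2\sqrt d$ it also satisfies $\mathsf d(x,y)\ge|x-y|/(5\sqrt d)$.

For $f\in\mathcal F_2$, this ball has $\nu$-mass at least $1-e^{-cd}$, and the density of $\nu$ is at most one. With $\delta_0=10^{-3}$, a volume bound gives
$$\nu\{x:\mathsf d(x,y)\le4\delta_0\}\le e^{-cd}\quad\text{for every }y.\tag{1}$$

Consider any randomized algorithm that makes $n$ gradient queries $y_j$ and returns $o$. Call a run *$(m,\mathcal E)$-sparse* if, after deleting at most $m$ queries,
$$\sum_j\mathsf d(o,y_j)^{-2}\le\mathcal E.$$

**Theorem 2 (Sparse runs miss the target)** *Let $1\le\mathcal E\le\sqrt d/\Lambda$ and $r_*=\sqrt d\,(\Lambda\mathcal E)^{-3/2}$. For every such algorithm there are $f\in\mathcal F_2$ and a set $A$ with $\nu(A)\ge0.9$ such that*
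$$\mathbb P\big(\text{the run is }(m,\mathcal E)\text{-sparse and }\operatorname{dist}(o,A)\le r_*\big)\le0.1,$$
*where $\operatorname{dist}$ is Euclidean distance.*

We use the random mixed-degree potentials and the energy test of Zhou and Suzuki [6], who combine them with a Cauchy-matrix argument. Our new ingredient is the exact cancellation in Step 3 below. It removes polynomially many queries, at a cost in degree proportional to $\mathsf d(o,y_j)^{-2}$ each.

*Lemma 1:* For integers $t\ge m\ge1$ there is a set $\mathcal P$ of at most $(m+1)^2$ integers in $[2t,2te^{2\sqrt m}]$ with the following property. For any reals $q_1,\dots,q_m$, some unit vector $(c_p)_{p\in\mathcal P}$ satisfies
$$\sum_pc_pq_j^{p-1}=0\quad(1\le j\le m),\qquad\sum_p\frac{c_p}p\ge\frac{e^{-C\sqrt m}}t.$$

*Proof:* Let $a=m^{-1/2}$, $t_0=t$ and $t_{i+1}=\lceil e^at_i\rceil\le e^{2a}t_i$. Take $\mathcal P=\{t_i+t_j:0\le i,j\le m\}$. Choose a unit $v\in\mathbb R^{m+1}$ such that $Q(q)=\sum_iv_i\sqrt{2t_i}\,q^{t_i}$ vanishes at every $q_j$, and write $Q(q)^2=\sum_pc_pq^p$.

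Then $\sum_p c_p/p=v^TTv$, where $T_{ij}=2\sqrt{t_it_j}/(t_i+t_j)$ is positive definite. Cauchy's determinant formula gives
$$(T^{-1})_{ii}=\prod_{j\ne i}\Big(\frac{t_i+t_j}{t_i-t_j}\Big)^2\le\prod_{l\ge1}\coth^4(al/2)\le e^{\pi^2/a},$$
using $\int_0^\infty\log\coth x\,dx=\pi^2/8$. Hence $v^TTv\ge e^{-\pi^2\sqrt m}/(m+1)$. Since $|c|\le2(m+1)t_m$, normalizing $c$ proves the claim. ∎

*Proof of Theorem 2:* We may assume $n\le m+\mathcal E\le d$, since otherwise no run is sparse.

*Step 1: the potential.* Apply Lemma 1 with $t=\lceil C_1m^2\mathcal E\log d\rceil$, where $C_1$ is large. For $C_0$ large, all degrees in $\mathcal P$ are at most $\sqrt d$. Let $\Xi=(\Xi_p)_{p\in\mathcal P}$ consist of order-$p$ tensors on $\mathbb R^{d+1}$ with independent standard Gaussian entries.

Let $\chi\in[0,1]$ be a fixed smooth function of $|x|/\sqrt d$ that vanishes near zero and equals one where $\mathsf d(x,0)\ge\delta_0$. Set
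$$\xi_p(x)=\chi(x)\langle\Xi_p,u(x)^{\otimes p}\rangle,\qquad f(x)=\frac{|x|^2}2+\sum_p\mu_p\xi_p(x),$$
where $\mu_p=\theta\sqrt d/p$ and $\theta=c/(|\mathcal P|\sqrt{\log d})$.

For an orthonormal pair $(e,e')$, the process $s\mapsto\langle\Xi_p,(e\cos s+e'\sin s)^{\otimes p}\rangle$ has covariance $\cos^p(s-s')$. Its $j$th derivative at zero, $D_j(e,e')$, therefore has variance at most $3p^j$ for $j=0,1,2$.

Along a unit-speed rotation of the pair, $D_j$ has frequencies in $[-p,p]$. By Bernstein's inequality, $\sup|D_j|$ is at most twice its maximum on a $c/p$-net of pairs. Such a net has $(Cp)^{2d+2}$ points, so a union bound gives $\sup|D_j|\le Cp^{j/2}\sqrt{d\log d}$ for all $p,j$, with probability at least $1-e^{-d}$.

The $j$th derivatives of $u$ and $\chi$ have operator norm $O(d^{-j/2})$. Thus, on this event,
$$|\nabla\xi_p|\le C\sqrt{p\log d},\qquad\|\nabla^2\xi_p\|_O\le Cp\sqrt{(\log d)/d}\tag{2}$$
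everywhere, and $f\in\mathcal F_2$.

*Step 2: the target.* Given $\Xi$, let $x,x'$ be independent with law $\nu$. Put $U=\xi_p(x)+\mu_p$ and $k(x,x')=\chi(x)\chi(x')\langle u(x),u(x')\rangle^p$. Gaussian integration by parts in $\Xi_p$ gives
$$\mathbb EU^2=\mathbb Ek(x,x)+\mu_p\,\mathbb E\big[U\,(1-k(x,x)+k(x,x'))\big].$$
The factor multiplying $U$ is bounded by $2$. By (1), (2) and $p\ge C_1\log d$, it is bounded by $1/d$ outside an event of probability $e^{-cd}$. As $\mu_p\le\sqrt d$, we get $\|U\|^2\le1+\|U\|$. Consequently
$$\mathbb E|\xi(x)+\mu|^2\le3|\mathcal P|.\tag{3}$$

*Step 3: an unobserved direction.* Let $\mathcal S$ be the event that the run is sparse and $\mathsf d(o,0)\ge3\delta_0$. Fix a transcript in $\mathcal S$, and write
$$u=u(o),\quad u_j=u(y_j),\quad q_j=\langle u,u_j\rangle,\quad \mathsf d_j=\mathsf d(o,y_j).$$
At most $m$ of the $\mathsf d_j$ lie below $\mathcal E^{-1/2}$. Hence $[\delta_0/(2\sqrt{\mathcal E}),\delta_0/\sqrt{\mathcal E}]$ contains an interval of length $1/d$ free of them. Call the queries below this interval *near* and the others *far*. There are $m'\le m$ near queries, and $\chi=1$ around each. The far queries satisfy $\sum\mathsf d_j^{-2}\le Cm\mathcal E$.

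For $i$ near and $j$ far, put
$$e_{ij}=\frac{u_j-\langle u_i,u_j\rangle u_i}{\mathsf d(y_i,y_j)^2}.$$
Then $\langle e_{ij},u_i\rangle=0$, $\langle e_{ij},u_j\rangle=1$ and $|e_{ij}|\le d$. With $b_j=2m+\lceil20m\,\mathsf d_j^{-2}\log d\rceil$, define
$$T_j=u^{\otimes b_j}-q_j^{b_j}\,u_j^{\otimes(b_j-2m')}\otimes\bigotimes_{i\text{ near}}e_{ij}^{\otimes2}.$$
The subtracted tensor has norm at most $d^{-10m}d^{2m}\le d^{-8}$. The function $P_j(y)=\langle T_j,u(y)^{\otimes b_j}\rangle$ vanishes at $y_j$. At every near query it has the same value and gradient as $q(y)^{b_j}$, where $q(y)=\langle u,u(y)\rangle$.

The tensor $T=\bigotimes_{j\text{ far}}T_j^{\otimes2}$ has order $B=2\sum b_j\le t$, and $|T-u^{\otimes B}|\le d^{-6}$. Take $c$ from Lemma 1 for the near overlaps $q_i$, and set
$$v=(c_p\,T\otimes u^{\otimes(p-B)})_p,\qquad v^0=(c_p\,u^{\otimes p})_p.$$
Adding $v$ to $\Xi$ changes the potential by
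$$\chi(y)\prod_{j\text{ far}}P_j(y)^2\sum_pc_p\mu_p\,q(y)^{p-B}.$$
This function has a double zero at each far query. At a near query its gradient is $\theta\sqrt d\sum_pc_pq_i^{p-1}\nabla q(y_i)=0$. So $v$ is orthogonal to every linear measurement of $\Xi$ made by the algorithm. If $\Pi$ projects onto their span, then $|\Pi v^0|\le|v-v^0|\le d^{-6}$.

Condition on the algorithm's own randomness and orthonormalize its measurements in order. Each new coefficient is an independent standard Gaussian. Thus $\mathbb E|\Pi\Xi|^2\le nd$, and given the transcript, $(\mathbb I-\Pi)\Xi$ is standard Gaussian on the orthogonal complement. Since $\langle\Xi,v^0\rangle=\langle c,\xi(o)\rangle$,
$$\mathbb E\big[1_{\mathcal S}\langle c,\xi(o)\rangle^2\big]\le1+d^{-12}nd\le2.\tag{4}$$

*Step 4: the test.* Lemma 1 gives
$$\langle c,\mu\rangle\ge\Delta:=\frac{e^{-C\sqrt m}\sqrt d}{\mathcal E\log^{3/2}d}.$$
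Let $A=\{x:\mathsf d(x,0)\ge4\delta_0,\ |\xi(x)+\mu|\le\Delta/4\}$. Under (2), $\xi$ is Lipschitz with constant $L=e^{C\sqrt m}\sqrt{\mathcal E}\log d$. For $C_0$ large,
$$\Delta\ge10^3\sqrt{|\mathcal P|},\qquad Lr_*\le\Delta/4,\qquad r_*\le\delta_0\sqrt d.$$
Under (2), a sparse run with $\operatorname{dist}(o,A)\le r_*$ therefore lies in $\mathcal S$ and has $|\langle c,\xi(o)\rangle|\ge\Delta/2$. By (4), this has probability at most $8/\Delta^2$. By (1) and (3), $\mathbb E\nu(A^c)\le48|\mathcal P|/\Delta^2+e^{-cd}$. Markov's inequality now supplies one value of $\Xi$ satisfying (2) and both conclusions. ∎

### C. Proof of Theorem 1

Apply Theorem 2 with $\mathcal E=\Lambda\tau^2$ to steps $0,\dots,2\tau$, with output $o=o_{2\tau}$. Fix the resulting $f$ and $A$. Here $r_*=\sqrt d(\Lambda\tau)^{-3}\ge d^{-1/4}$.

The sequence $(\bar z_k)$ is stationary, and terms more than $\tau$ apart are independent. Hence $D_i(l)=\mathbb E\,\mathsf d(\bar y_k^i,\bar y_{k+l}^i)$ is subadditive and equals a constant $D_i$ for $l>\tau$. Concatenating $\lceil(\tau+1)/l\rceil$ lags yields
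$$D_i(l)\ge\frac{l}{2\tau}D_i,\qquad1\le l\le\tau.\tag{5}$$
Call stage $i$ *moving* if $D_i\ge\delta_0$. Otherwise there is a point $a_i$ with $\mathbb E\,\mathsf d(\bar y_k^i,a_i)<\delta_0$.

All these distances are $2d^{-1/4}$-Lipschitz in the noise. By Gaussian concentration, those with times in $[\tau,2\tau]$ are simultaneously within $Cd^{-1/4}\sqrt{\log d}\le\delta_0/(8\tau)$ of their means, with probability at least $1-1/d$. Combine this with (5) and the settling condition. With probability at least $0.99$, for all $k,l\in[\tau,2\tau]$,
$$\begin{aligned}|z_k-\bar z_k|&\le d^{-1/2},\\ \mathsf d(y_k^i,y_l^i)&\ge\delta_0|k-l|/(4\tau)&&\text{for moving stages},\\ \mathsf d(y_k^i,a_i)&\le2\delta_0&&\text{for the other stages}.\end{aligned}\tag{6}$$

Call the points $a_i$ and the queries made before time $\tau$ *anchors*. They are independent of $\bar o_{2\tau}$. Remove from $A$ each $x$ that has probability more than $0.01$ of being within $\mathsf d$-distance $4\delta_0$ of an anchor. By (1) and Fubini's theorem, the removed mass is at most $100m(\tau+1)e^{-cd}$. The remaining set $A'$ has $\nu(A')\ge0.89$.

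Condition on a value of $\bar o_{2\tau}$ with $|\bar o_{2\tau}-x|<r_*/2$ for some $x\in A'$. With conditional probability at least $0.99$, no anchor is within $4\delta_0$ of $x$. Suppose this and (6) hold. Then $\operatorname{dist}(o,A)\le r_*$. Every early query, and every query of a nonmoving stage, has $\mathsf d$-distance at least $\delta_0$ from $o$.

In each moving stage, delete the query with time in $[\tau,2\tau]$ that is nearest to $o$, say at time $k_*$. The others satisfy $\mathsf d(o,y_l^i)\ge\delta_0|l-k_*|/(8\tau)$. The sum over all remaining queries is thus at most
$$Cm\tau+Cm\tau^2\sum_{l\ge1}l^{-2}\le\mathcal E,$$
so the run is sparse. Theorem 2 gives $\mathbb P(\operatorname{dist}(\bar o_{2\tau},A')<r_*/2)\le0.12$.

By stationarity and the settling condition, $\mathbb P(\operatorname{dist}(o_k,A')<r_*/4)\le0.13$ for every $k\ge\tau$. In any coupling, $o_k$ and a sample of $\nu$ are therefore at least $r_*/4$ apart with probability at least $0.76$. Both bounds follow. ∎

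### D. Example

Suppose that for each $f\in\mathcal F_2$, two copies of a sampler satisfy a Lyapunov inequality in some norm,
$$\|s_{k+1}-s'_{k+1}\|_P\le(1-\lambda)\|s_k-s_k'\|_P+C|w_k-w_k'|.$$
Suppose also that $z_k$ is $C$-Lipschitz in $(s_k,w_k)$ and $\mathbb E\|s_1-s_0\|_P\le d^C$. Summing geometric series gives noise gain $O(\lambda^{-1/2})$ and settling time $O(\lambda^{-1}\log(d/\lambda))$. For fixed $m$, Theorem 1 then forces $\lambda=\widetilde O(d^{-1/4})$ whenever the limiting total variation error is below $3/4$ throughout $\mathcal F_2$.

Gaussian targets cannot reveal this barrier. The Leimkuhler–Matthews scheme [10] can be written as
$$o_k=y_k=s_k+\sqrt{\eta/2}\,w_k,\qquad s_{k+1}=s_k-\eta\nabla f(y_k)+\sqrt{2\eta}\,w_k.$$
It has zero stationary bias on all Gaussians in $\mathcal F_\kappa$ at the constant step $\eta=1/2$.

## III. Sampling via linear systems

A time-invariant sampler is *linear* if its state and noise are finite lists of vectors in $\mathbb R^d$, $s_0=0$, and all its update functions are linear combinations with scalar coefficients. This is a sampling analogue of the class in [11]. It contains explicit Runge–Kutta, splitting and multistep Langevin schemes with fixed coefficients.

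Run such a sampler for $N$ steps in dimension one, answering each query $y_j$ with $y_j+e_j$. The queries, in order, and the last output are
$$y_i=Y_i+\sum_{j<i}a_{ij}e_j,\qquad o=O+\sum_jb_je_j,\tag{7}$$
where $(Y_i)$ and $O$ are centered and jointly Gaussian. The *error gain* is $G=\max\{1,\max_i\sum_j|a_{ij}|,\sum_j|b_j|\}$.

**Theorem 3 (Barrier for linear samplers)** *Let $L=\log(eGN)$. For every linear sampler and every $d\ge1$, there is a product target in $\mathcal F_2$ for which*
$$\mathrm{TV}(o,\nu)\ge c\min\Big\{1,\frac{e^{-C\sqrt m}\sqrt d}{GN^2L^2}\Big\},\qquad W_2(o,\nu)\ge\frac{e^{-C\sqrt m}\sqrt d}{GN^3L^{5/2}}.$$

*Proof:* First take $d=1$. If $\|O\|<1/2$, the standard Gaussian proves the claim, so assume $\|O\|\ge1/2$.

Within one stage, $Y_k=\sum_{j\le k}\Gamma_{k-j}w_j$. Set $Y_k$ and $\Gamma_k$ to zero for $k<0$. Then $\|Y_k-Y_{k-l}\|^2=\sum_{j\le k}|\Gamma_j-\Gamma_{j-l}|^2$ is nondecreasing in $k$. Telescoping gives $\|Y_k\|\le N\|Y_k-Y_{k-l}\|$ for $l\ge1$. Hence, over all queries, at most $2m$ of the numbers $\|O\pm Y_j\|$ are below $1/(8N)$.

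As in [7], we use a cosine perturbation, $f_\theta(x)=x^2/2-\theta\omega^{-2}\cos\omega x$ with $p=\omega^2\ge2$. Put
$$\Psi(\theta)=\mathbb E_\nu\cos\omega x-\mathbb E\cos\omega o.$$
In (7) we now have $e_j=\theta\omega^{-1}\sin\omega y_j$. For complex $|\theta|\le1/(2G)$, induction using $\cosh1<2$ gives $|\omega(y_i-Y_i)|\le1$ and $|\omega(o-O)|\le1$. The target term is a ratio of Gaussian integrals with weight $e^{\theta\cos(\omega x)/p}$, which is within $0.3$ of one. Thus $\Psi$ is holomorphic and bounded by $4$ on this disc. Differentiation gives
$$2\Psi'(0)=\frac{(1-e^{-p})^2}p+\sum_jb_j\Big(e^{-p\|O-Y_j\|^2/2}-e^{-p\|O+Y_j\|^2/2}\Big).$$
Up to an error $4Ge^{-p/(128N^2)}$, this is $1/p$ plus a combination of at most $2m$ exponentials in $p$. Pair it with the vector of Lemma 1, using $2m$ in place of $m$ and $t=\lceil CmN^2L\rceil$. For some $p\le e^{C\sqrt m}N^2L$, we obtain $|\Psi'(0)|\ge e^{-C\sqrt m}/(N^2L)$.

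On $I=[-1/(4G),1/(4G)]$, the degree-$n$ Taylor polynomial approximates $\Psi$ within $4\cdot2^{-n}$. Bernstein's polynomial inequality yields
$$\max_I|\Psi|\ge\frac{|\Psi'(0)|}{4Gn}-4\cdot2^{-n}.$$
Taking $n=\lceil C(L+\sqrt m)\rceil$ gives $\theta\in I$ with $|\Psi(\theta)|\ge e^{-C\sqrt m}/(GN^2L^2)$. Now $f_\theta\in\mathcal F_2$, $\mathrm{TV}\ge|\Psi|/2$ and $W_2\ge|\Psi|/\omega$.

For the product target the output coordinates are independent, so $W_2$ gains a factor $\sqrt d$. For total variation, take a one-dimensional event whose two probabilities differ by $\Delta>0$. The number of coordinates in it has characteristic function $(1-P+Pe^{is})^d$, where $P$ is its probability. At $s=\min\{d^{-1/2},(d\Delta)^{-1}\}$, both values have modulus at least $\sqrt{3/4}$. Their arguments differ by between $0.8\,ds\Delta$ and $\frac43ds\Delta$. Hence $\mathrm{TV}\ge c\min\{1,\sqrt d\Delta\}$. ∎

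## IV. Sampling via filtered kinetic Langevin

### A. The algorithm

For $0<\rho\le c\kappa^{-1/2}$ and a small universal $c_0$, set
$$r=\lceil10\log(1/\rho)\rceil,\qquad\sigma=\rho/r,\qquad h=c_0\sigma/r^2.$$
Let $K^\circ(t)=te^{-t}1_{t\ge0}$, and let $\gamma$ be the Gamma density with shape $r$ and scale $\sigma$. With $\delta$ the Dirac mass, define
$$K=K^\circ-(\delta-\gamma)^{*3}*K^\circ,\qquad K_j=K(jh).$$
Starting from $g_{-1}=0$, the algorithm is
$$\begin{aligned}x_k&=\sum_{0\le j<k}K_{k-j}\big[h(x_j-g_j)+2\sqrt h\,w_j\big],\\ y_k&=x_k-\sigma^2g_{k-1}+\sigma w_k',\qquad g_k=\nabla f(y_k).\end{aligned}\tag{8}$$
All noise vectors are independent standard Gaussians. The Laplace transform of $K$ is rational of degree at most $3r+2$. So (8) is a linear sampler with one stage and $O(r)$ stored vectors.

With $K=K^\circ$ and $\sigma=0$, (8) discretizes kinetic Langevin dynamics with friction $2$. We borrow two ideas from [4]: running the dynamics for a Gaussian smoothing of $\nu$, and absorbing gradient fluctuations in the thermal noise.

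**Theorem 4 (Convergence of filtered KLMC)** *Under Assumption 1, for all $k\ge N:=\lceil20\kappa r/h\rceil$,*
$$W_2(y_k,\nu)\le C\kappa^2\rho^3\sqrt d.$$
*If also $\eta=\kappa^{4/3}\rho^2\le1/2$, then $o_k=y_k-\eta g_k+\sqrt{2\eta}\,w_k''$ satisfies*
$$\mathrm{TV}(o_k,\nu)\le C\kappa^{4/3}\rho^2\sqrt d.$$
*With either output, the noise gain and error gain are $O(\kappa)$. Every integer $\tau\ge C\kappa h^{-1}\log(\kappa d)$ is a settling time.*

### B. Stability

Write $\delta-\gamma=\bar\gamma'$, where $\bar\gamma(t)=1_{t\ge0}\int_t^\infty\gamma$. The norm $|v|_*=\int e^{t/2}|v|(dt)$ is submultiplicative under convolution. We have $|\gamma|_*\le e^\rho$ and $|\bar\gamma|_*\le4\rho$, while $K^\circ$ and its first two derivatives have bounded norm. Since $\gamma$ is a convolution of $r$ exponential densities,
$$\begin{gathered}|K(t)|+|K'(t)|\le Ce^{-t/2},\qquad\int|K^{(j)}|\le7(2/\sigma)^j\quad(j\le r),\\ |\hat K(\omega)|\le7(1+\omega^2)^{-1}(1+\sigma^2\omega^2)^{-r/2},\end{gathered}\tag{9}$$
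where $\hat K$ is the Fourier transform.

Also $|K-K^\circ|_*\le C\rho^2$ and $|(K-K^\circ)'|_*\le C\rho$. Put $a=\alpha/20$. Summing $K^\circ$ explicitly and comparing the remaining sum with its integral gives
$$h\sum_j|K_j|e^{ajh}\le(1-a)^{-2}+C\rho^2\le1+\alpha/4.\tag{10}$$

Consider sequences in a normed space that obey the two linear equations in (8), with the noise contributions replaced by inputs $p_k$ and $p_k'$. Suppose $|y_k-g_k|\le(1-\alpha)|y_k|+|e_k|$. Let $[v]=\max_ke^{bkh}|v_k|$ over a finite horizon, with $b=0$ or $b=a$. Then $[g]\le2[y]+[e]$ and $[x-y]\le2\sigma^2[g]+[p']$. By (10),
$$[y]\le(1-3\alpha/4+12\sigma^2)[y]+C([p]+[p']+[e]),$$
and hence
$$[x]+[y]+[g]\le C\kappa([p]+[p']+[e]).\tag{11}$$

The map $y-\nabla f(y)$ is $(1-\alpha)$-Lipschitz and vanishes at zero. So (11) applies to one run and to the difference of two runs. With $b=0$ it proves both gain bounds, as well as $\|x_k\|+\|g_k\|\le C\kappa\sqrt d$. With $b=a$ it shows that the effect of a reset is at most $C\kappa^2\sqrt d\,e^{-akh}$ after $k$ steps, which gives the settling time.

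Finally, (9) gives $\|x_k-x_{k-1}\|\le Ch\kappa\sqrt d$. Differencing the second line of (8) and absorbing the $\sigma^2$ term yields
$$\|g_k-g_{k-1}\|\le C\kappa\sigma\sqrt d.\tag{12}$$

### C. The continuous dynamics

Let $e^{-V}$ be the density of $\nu*\mathcal N(0,\sigma^2\mathbb I)$, and put $F(x)=x-\nabla V(x)$. With $\nu_x(dy)\propto e^{-f(y)-|y-x|^2/2\sigma^2}dy$,
$$\nabla V(x)=\int\nabla f\,d\nu_x,\qquad\nabla^2V=\sigma^{-2}\mathbb I-\sigma^{-4}\operatorname{Cov}(\nu_x).$$
The Brascamp–Lieb and Cramér–Rao inequalities give $\frac\alpha2\mathbb I\preceq\nabla^2V\preceq\beta\mathbb I$. Thus $F$ is $(1-\alpha/2)$-Lipschitz. For $X\sim e^{-V}$, we have $\|X\|+\|F(X)\|\le C\sqrt{\kappa d}$.

For unit $e$ and $j\ge1$, we also have the following bound (compare [4, Lemma 4.3]):
$$|\nabla^j\partial_eV|\le2\,j!\,\sigma^{1-j}.\tag{13}$$
To prove it, let $P_j(y)=\nabla_v^j(d\nu_{x+v}/d\nu_x)(y)|_{v=0}$, which is centered for $j\ge1$. For a symmetric tensor $T$ with slices $T_i$,
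$$\partial_i\langle T,P_j\rangle=j\sigma^{-2}\langle T_i,P_{j-1}\rangle.$$
Iterating the Poincaré inequality of $\nu_x$, whose constant is at most $\sigma^2$, gives $\|\langle T,P_j\rangle\|\le j!\sigma^{-j}|T|$. Now apply Cauchy–Schwarz to $\langle T,\nabla^j\partial_eV\rangle=\operatorname{Cov}_{\nu_x}(\partial_ef,\langle T,P_j\rangle)$.

The next lemma uses a classical heat-bath construction [12].

*Lemma 2:* Let $Z$ be a centered stationary Gaussian process with covariance $R(t)\mathbb I$. Suppose $R$ is a finite convex combination of cosines with frequencies at most $2/\sigma$, and $-R''(0)\le C$. Then there is a stationary process $X$ with marginal $e^{-V}$ such that, for $t\ge0$,
$$X(t)=Z(t)+R(t)(X(0)-Z(0))-\int_0^tR'(s)F(X(t-s))\,ds.\tag{14}$$
Moreover, $\|\dot X\|\le C\sqrt d$ and $\|\partial_t^nF(X(t))\|\le(Cn^2/\sigma)^n\sqrt{\kappa d}$ for $n\ge1$.

*Proof:* Write $R(t)=(e^{tJ})_{11}$ and $Z(t)=(e^{tJ}z^0)_1$. Here $J$ is skew-symmetric, $\|J\|_O\le2/\sigma$, and $z^0$ is a list of independent standard Gaussian vectors. Replace $z_1^0$ by an independent sample of $e^{-V}$ and solve
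$$\dot z=J\nabla H(z),\qquad H(z)=V(z_1)+\tfrac12\sum_{i>1}|z_i|^2.$$
This flow preserves $e^{-H}$, and variation of constants gives (14) for $X=z_1$. Also $\|\dot X\|^2=d\sum_iJ_{1i}^2=-dR''(0)$.

Use $z_1/\sigma$ as the first coordinate. Since $J_{11}=0$ and the first row of $J$ is bounded, the transformed matrix still satisfies $\|J\|_O\le C/\sigma$. By (13), the transformed energy satisfies $0\preceq\nabla^2H\preceq\mathbb I$ and $|\nabla^j\partial_eH|\le j!$ for $j\ge1$.

The derivative along the flow is $\mathcal L\phi=\nabla^*v$, where $v=J^T\nabla\phi$ and $\nabla^*v=\nabla H\cdot v-\operatorname{div}v$. All functions below have polynomially bounded derivatives. For any such vector field, integration by parts in $L^2(e^{-H})$ gives
$$\|\nabla^*v\|^2=\mathbb E\operatorname{Tr}((\nabla v)^2)+\mathbb E[v^T\nabla^2Hv]\le\|\nabla v\|^2+\|v\|^2.$$
The Leibniz rule then yields
$$\|\nabla^k\mathcal L\phi\|\le\|\nabla^{k+1}v\|+\|\nabla^kv\|+\sum_{j=1}^k\binom kj\,j!\,\|\nabla^{k-j}v\|.$$
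With $S_k(\phi)=\max_{0\le j\le k}\|\nabla^j\phi\|/j!$, this gives
$$S_k(\mathcal L\phi)\le2(k+2)^2\|J\|_O\,S_{k+2}(\phi).$$
For a coordinate $\phi$ of $F(X)$, (13) gives $S_{2n}(\phi)\le\max\{1,\|\phi\|\}$. Iterate $n$ times and sum the squares over coordinates. ∎

### D. The discrete algorithm

We need a second-order transport estimate of the type in [4, Lemma 4.11].

*Lemma 3:* Let $w,w'$ be independent standard Gaussians in $\mathbb R^d$. If $\zeta$ is $C^1$ and $\ell$-Lipschitz with $\mathbb E\zeta(w')=0$, then $W_2(w+\zeta(w'),w)\le\ell^2\sqrt d$.

*Proof:* Put $U_t=w+t\zeta(w')$ and $S=\int_0^1\nabla\zeta(w_s')\nabla\zeta(w')^Tds$, where $w_s'$ is an $s$-correlated copy of $w'$, independent of $w$. The Gaussian covariance identity in $w'$, followed by integration by parts in $w$, gives
$$\tfrac d{dt}\mathbb E\psi(U_t)=t\,\mathbb E\langle S,\nabla^2\psi(U_t)\rangle=t\,\mathbb E[Sw\cdot\nabla\psi(U_t)].$$
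The law of $U_t$ thus solves the continuity equation with velocity $\mathbb E[tSw\mid U_t]$, whose $L^2$ norm is at most $\ell^2\sqrt d$. The Benamou–Brenier formula finishes the proof. ∎

*Proof of Theorem 4:* The gains and settling time were obtained in Section IV-B. Shift time so that the output index is $N$ and the run starts at a nonpositive index. Put $T=Nh$, and note that $T2^{-r}+e^{-aT}\le C\rho^3$.

*Step 1: gradient errors.* The Talagrand and log-Sobolev inequalities give, for any law $\pi$,
$$W_2(\pi,\nu_x)\le\sigma^2\|\nabla\log(d\pi/d\nu_x)\|_{L^2(\pi)}.\tag{15}$$
Let $\pi_j$ and $\bar g_j$ be the law of $y_j$ and the mean of $g_j$, given the past. The relative score of $\pi_j$ with respect to $\nu_{x_j}$ is $\nabla f-g_{j-1}$. By (12) and (15),
$$\|\bar g_j-\nabla V(x_j)\|\le2\|W_2(\pi_j,\nu_{x_j})\|\le C\kappa\sigma^3\sqrt d.\tag{16}$$

Apply Lemma 3 conditionally at each step. This produces independent standard Gaussians $b_j$ such that
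$$D_j=w_j-\tfrac{\sqrt h}2(g_j-\bar g_j)-b_j$$
are martingale differences with $\|D_j\|\le h\sigma^2\sqrt d$. By orthogonality, their total contribution to $x_k$ is at most $Ch\sigma^2\sqrt d$. Dropping negative indices in (8), we obtain for $0\le k\le N$
$$x_k=\sum_{j=0}^{k-1}K_{k-j}\big[hF(x_j)+2\sqrt h\,b_j\big]+E_k,\qquad\|E_k\|\le C\kappa\sqrt d\,(\rho^3+e^{-kh/2}).\tag{17}$$

*Step 2: a stationary process with the same noise.* Supply any missing $b_j$, $-N\le j<0$, independently. Summing over $\omega\in(\pi/T)\mathbb Z$ with $|\omega|\le2/\sigma$, define
$$\widetilde K(t)=\frac1{2T}\sum_\omega\hat K(\omega)e^{i\omega t},\qquad\widetilde Z(t)=2\sqrt h\sum_{j=-N}^{N-1}\widetilde K(t-jh)b_j.$$
Since $2/\sigma<\pi/h$, discrete orthogonality shows that $\widetilde Z$ is stationary. Its covariance is $\widetilde R(t)=\frac2T\sum_\omega|\hat K(\omega)|^2\cos\omega t$, and $-\widetilde R''(0)\le C$.

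Let $R^K(t)=4\int K(s)K(s+t)\,ds$. Poisson summation and (9) give
$$|\widetilde K-K|\le C2^{-r}\text{ on }[-T,2T],\qquad|\widetilde R-R^K|+|(\widetilde R-R^K)'|\le C2^{-r}\text{ on }[0,T].$$
For $K^\circ$ the corresponding covariance is $R^\circ(t)=(1+|t|)e^{-|t|}$, and $-(R^\circ)'=K^\circ$ for $t\ge0$. The third derivative of $R^\circ$ is bounded and of bounded variation. Each term of $R^K-R^\circ$ contains $(\bar\gamma')^{*3}$ or its reflection. Therefore
$$\sup|R^K-R^\circ|+\int|(R^K-R^\circ)'|\le C\rho^3.$$
In particular $\widetilde R(0)=1+O(\rho^3)$.

Apply Lemma 2 to $Z=\widetilde Z/\widetilde R(0)^{1/2}$ and substitute these estimates in (14). Up to an $L^2$ error $C\sqrt{\kappa d}\,(\rho^3+e^{-kh/2})$, the vector $X(kh)$ equals
$$2\sqrt h\sum_{j=0}^{k-1}K_{k-j}b_j+(K^\circ*F(X))(kh).$$

*Step 3: quadrature.* The difference
$$(K^\circ-K)*F(X)=\bar\gamma^{*3}*(K^\circ)''*\partial_tF(X)$$
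has norm at most $C\rho^3\sqrt d$. For $\Phi(s)=K(s)F(X(kh-s))$ on $\mathbb R$, the Euler–Maclaurin formula, (9) and Lemma 2 give
$$\Big\|h\sum_j\Phi(jh)-\int\Phi\Big\|\le h^r\int\|\Phi^{(r)}\|\le C(Chr^2/\sigma)^r\sqrt{\kappa d}\le C2^{-r}\sqrt{\kappa d}.$$
After dropping negative times, $X(kh)$ therefore also satisfies (17), with the same $b_j$.

*Step 4: comparison.* Subtracting the two equations shows that $\varepsilon_k=\|x_k-X(kh)\|$ obeys
$$\varepsilon_k\le(1-\alpha/2)\,h\sum_{j=0}^{k-1}|K_{k-j}|\varepsilon_j+C\kappa\sqrt d\,(\rho^3+e^{-kh/2}).$$
By (10) and induction, $\varepsilon_k\le C\kappa^2\sqrt d\,(\rho^3+e^{-akh})$.

Inequality (15) gives $W_2(\nu_x,\nu_{x'})\le|x-x'|$, and $\mathbb E\,\nu_{X(T)}=\nu$. Together with (16),
$$W_2(y_N,\nu)\le\varepsilon_N+C\kappa\sigma^3\sqrt d\le C\kappa^2\rho^3\sqrt d.$$

Let $Q$ be the LMC kernel with step $\eta$. Then $\mathrm{TV}(Q(y,\cdot),Q(y',\cdot))\le|y-y'|/\sqrt\eta$. For stationary overdamped Langevin dynamics $L_t$, Girsanov's theorem gives
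$$\mathrm{KL}(\nu\,\|\,\nu Q)\le\tfrac14\int_0^\eta\|\nabla f(L_t)-\nabla f(L_0)\|^2dt\le C\eta^2d.$$
By Pinsker's inequality, $\mathrm{TV}(o_N,\nu)\le C(\kappa^2\rho^3/\sqrt\eta+\eta)\sqrt d$. The stated $\eta$ balances the two terms. ∎

*Corollary 1:* Fix $\kappa\ge2$ and $m\ge1$.

1. Among samplers satisfying Assumption 2 whose outputs are accurate on $\mathcal F_\kappa$ for all $k\ge\tau$, the least $\tau$ is $\widetilde\Theta(d^{1/4})$ at any fixed total variation accuracy below $3/4$. At $W_2$ accuracy $\epsilon\in[d^{-1/4},1]$, it is $\widetilde\Theta(d^{1/6}\epsilon^{-1/3})$.
2. Among linear samplers with error gain at most $C\kappa$, for all $d$ and $0<\epsilon<c$, the least number of steps is $\widetilde\Theta(d^{1/4}\epsilon^{-1/2})$ in total variation and $\widetilde\Theta(d^{1/6}\epsilon^{-1/3})$ in $W_2$.

*Proof:* Theorems 1 and 3 give the lower bounds. In Theorem 4, take $\rho$ to be a small $\kappa$-dependent multiple of $(\epsilon/\sqrt d)^{1/2}$ or $(\epsilon/\sqrt d)^{1/3}$, respectively. ∎

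*Remark 1:* The Wasserstein rate $d^{1/6}\epsilon^{-1/3}$ was obtained earlier in [4], using Picard iterations and a final rejection step. Theorem 4 attains it with one gradient per step and constant coefficients, inside the classes to which the lower bounds apply.

## V. Conclusion

Stable time-invariant sampling with a bounded number of gradients per step has dimension exponents $1/4$ in total variation and $1/6$ in Wasserstein distance. A linear filter attains both, and neither nonlinear updates nor additional memory improve them. A faster algorithm must leave this class, for instance through a time-varying schedule, discontinuous random decisions, function values, or at least order $\log^2d$ gradients per step. The optimal joint dependence on $\kappa$ and $d$ remains open.
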